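# Optimal Bayesian classification without a correct model: Pointwise convergence for perturbed priors and Pólya trees

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian classification; Pointwise convergence; Universal consistency; Misspecification; Pólya trees

## Abstract

Dalton and Dougherty showed that the optimal Bayesian classifier converges to the Bayes classifier when the true distribution belongs to a suitable uncertainty class. We show that membership in the class can be dropped after an arbitrarily small change of prior. Every prior on feature-label densities is within any given total variation distance of a prior, on a larger class, whose optimal Bayesian classifier converges almost surely and almost everywhere under every i.i.d. sampling distribution for which the posterior is defined. For locally bounded models, including the discrete and Gaussian models, this means every distribution, with or without a density. One step of the proof is non-constructive. We then study a closed-form classifier, with symmetric dyadic Pólya tree priors having the same nondecreasing parameters $\alpha_m$ in both classes. Its error converges to the Bayes error for all distributions if and only if $\sum1/\alpha_m<\infty$. For $\alpha_m=(m+1)^\gamma$, its decisions converge pointwise for all distributions if and only if $\gamma>3/2$. With geometric parameters matched to a Hölder exponent $s\le1$ of the class probability, it attains the minimax rate uniformly over all feature distributions.

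## 1. Introduction

The *optimal Bayesian classifier* of Dalton and Dougherty [1,2] minimizes the posterior expected error over an uncertainty class of feature-label distributions. In [2, Section 3] they prove that it converges to the Bayes classifier, provided that the true distribution lies in the class and the prior satisfies conditions under which the posterior concentrates at the true parameter. Since the first assumption cannot be verified from data, it is important to know whether it can be removed.

The general theory of posterior consistency does not remove it. Doob's theorem [3] holds outside a prior null set within the model. The theorems of Schwartz [4], Barron et al. [5] and Walker [6] need Kullback–Leibler support, which Kleijn [7] relaxes to a contiguity condition. Ryabko [8] treats arbitrary classes containing the truth, under time-averaged logarithmic loss. Under a false model, Bayesian classifiers can be inconsistent [9,10]. Adding a nonparametric alternative [11] is a familiar precaution, but mixing priors can itself destroy consistency [12,13]. There are consistency theorems for particular nonparametric regression priors [14,15], and universally consistent non-Bayesian rules are classical [16]. We know of no earlier theorem that gives pointwise convergence for all distributions while keeping a general prior nearly intact.

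Our main result, Theorem 4, does so. For any prior on densities and any $\delta>0$, moving prior mass at most $\delta$ gives pointwise convergence under every distribution for which the new posterior is defined. For locally bounded models there is no restriction on the distribution. Section 2 treats distributions inside the class, where even strong posterior consistency is not enough, and Section 3 treats those outside it. Section 4 gives sharp conditions and a finite-sample bound for unmodified symmetric Pólya tree priors.

We first fix the definitions. The feature space $\mathcal X$ is standard Borel, with a $\sigma$-finite reference measure $\lambda$. A *model* is a prior $\pi$ on a parameter space $\Theta$, together with finite, jointly measurable densities $p_\theta(x,y)$ on $\mathcal X\times\{0,1\}$. Write $P_\theta$ for the corresponding distribution and $f_\theta(x)=p_\theta(x,0)+p_\theta(x,1)$. The sample points $Z_i=(X_i,Y_i)$ are i.i.d. from a distribution $P$, with feature distribution $\mu$ and class probability $\eta(x)=P(Y=1\mid X=x)$. Put

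$$M_n^\pi(x)=\int f_\theta(x)\prod_{i\le n}p_\theta(Z_i)\,d\pi,\qquad
\hat\eta_n^\pi(x)=\frac1{M_n^\pi(x)}\int p_\theta(x,1)\prod_{i\le n}p_\theta(Z_i)\,d\pi. \tag{1}$$

The posterior expected error is minimized pointwise by assigning class 1 exactly when $\hat\eta_n^\pi(x)>1/2$. This is the classifier of [2, Theorem 2], written so that the *a priori* class probability need not be independent of the other parameters. An equivalent reference measure leaves $\hat\eta_n^\pi$ unchanged, so we take $\lambda$ to be a probability measure.

We say that $\pi$ *converges at* $P$ if, almost surely, $\hat\eta_n^\pi(x)\to\eta(x)$ for $\mu$-almost every $x$. The optimal Bayesian classifier then eventually agrees with the Bayes classifier at almost every $x$ with $\eta(x)\ne1/2$. By dominated convergence, its error tends almost surely to the Bayes error.

Models are mixed on the disjoint union of their parameter spaces. By (1), for $\Pi=(1-\delta)\nu+\delta\rho$,

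$$\hat\eta_n^\Pi=\frac{(1-\delta)M_n^\nu\hat\eta_n^\nu+\delta M_n^\rho\hat\eta_n^\rho}{(1-\delta)M_n^\nu+\delta M_n^\rho}. \tag{2}$$

Let $\mathcal D$ be the Polish space of all feature-label densities under the $L^1$ distance. Fix nested finite partitions $\mathcal A_0=\{\mathcal X\},\mathcal A_1,\dots$ that generate the Borel sets, with $|\mathcal A_m|\le2^m$. Let $A_m(x)$ be the cell containing $x$, and let $\eta_m(x)=P(Y=1\mid X\in A_m(x))$. By martingale convergence, $\eta_m\to\eta$ $\mu$-almost everywhere. Limits of cell averages, set to zero where no finite limit exists, provide jointly measurable versions of the elements of $\mathcal D$.

Besides standard results of probability, we use the following theorem [17].

**Theorem 1** (*Ky Fan's inequality*). *Let $\mathcal U$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $F:\mathcal U^2\to\mathbb R$ be lower semicontinuous in its first argument and quasi-concave in its second. If $F(u,u)\le C$ for all $u$, then some $u$ satisfies $F(u,v)\le C$ for all $v$.*

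## 2. Convergence within the uncertainty class

We begin by showing that pointwise convergence does not follow from posterior consistency.

**Proposition 1** (*Posterior consistency is insufficient*). *There is a compact class in $\mathcal D$ with a prior whose posterior is almost surely $L^1$-consistent at every member, and a member under which, almost surely, the optimal Bayesian classifier differs from the Bayes classifier infinitely often at every $x$.*

**Proof.** Let the feature be uniform on a circle of length one, and let $I_2,I_3,\dots$ be consecutive arcs of lengths $1/2,1/3,\dots$. Every point lies in infinitely many arcs. Let $p_k$ have class probability $2/3$ on $I_k$ and $1/3$ elsewhere, and let $p_\infty$ have class probability $1/3$ everywhere. This class is compact. Any positive weights $w_k$ on the $p_k$, $k<\infty$, put every member in the Kullback–Leibler support, so Schwartz's theorem for compact classes [4] gives posterior consistency.

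Sample from $p_\infty$, and let $L_k$ be the likelihood of $p_k$. Since $n^{-1}\log(L_k/L_\infty)\to-(\log2)/(3k)$, we have $L_j/L_k\to0$ for $j<k$. Start with $w_2=1$. Given $w_2,\dots,w_k$, choose a sample size $n_k$, larger than those already chosen, at which $\sum_{j<k}w_jL_j\le w_kL_k/4$ with probability at least $1-2^{-k}$. Then put $w_{k+1}=2^{-n_k-3}w_k$. Likelihood ratios at size $n_k$ are at most $2^{n_k}$, so also $\sum_{j>k}w_jL_j\le w_kL_k/4$.

Normalize the weights. Almost surely, for all large $k$, the posterior mass of $p_k$ at size $n_k$ is at least $2/3$. Hence $\hat\eta_{n_k}\ge5/9$ on $I_k$, while the Bayes classifier assigns class 0. □

We will need a prior on the class probability alone. The following hierarchical prior is of the type studied by Diaconis and Freedman [14]. Draw a depth $k\ge0$ with probability proportional to $\exp(-16^k)$, and give the cells of $\mathcal A_k$ independent uniform class probabilities. Let $h_n$ be the marginal probability of the labels given the features, and let $\tilde\eta_n(x)$ be the posterior mean class probability. Write $\ell_n=\prod_{i\le n}P(Y_i\mid X_i)$.

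**Lemma 1** (*A prior for the labels*). *For every $P$, almost surely, $\liminf n^{-1}\log(h_n/\ell_n)\ge0$ and $\tilde\eta_n\to\eta$ $\mu$-almost everywhere.*

**Proof.** Let $N_y(A)$ count the sample points in $A$ with label $y$, and let $N=N_0+N_1$. At depth $k$ the marginal probability is

$$h_{n,k}=\prod_{A\in\mathcal A_k}\frac{N_0(A)!\,N_1(A)!}{(N(A)+1)!}.$$

By Stirling's formula and the strong law, $n^{-1}\log h_{n,k}\to-H_k$, where $H_k$ is the entropy of $Y$ given $A_k(X)$. Also $H_k\downarrow H_\infty$, the entropy of $Y$ given $X$, and $n^{-1}\log\ell_n\to-H_\infty$. This proves the first claim. It also shows that a fixed depth $k$ has vanishing posterior mass unless $H_k=H_\infty$. In that case $\eta_k=\eta$ almost everywhere, by strict concavity of entropy.

Since $h_{n,0}\ge2^{-n}/(n+1)$ and $h_{n,k}\le1$, the depths with $16^k>n$ have posterior mass $O(n2^ne^{-n})$. At the remaining depths, Hoeffding's inequality and the Borel–Cantelli lemma show that eventually every $N_y(A)/n$ is within $n^{-0.45}$ of its mean.

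Moreover, $\mu\{x:\mu(A_k(x))<3^{-k}\}\le(2/3)^k$. For almost every $x$ there is therefore $c(x)>0$ with $\mu(A_k(x))\ge c(x)3^{-k}\ge c(x)n^{-0.4}$ whenever $16^k\le n$. Thus the depth-$k$ estimate $(N_1+1)/(N+2)$ equals $\eta_k(x)+o(1)$, uniformly over these depths. Averaging over the posterior of $k$ and using $\eta_k(x)\to\eta(x)$ proves the second claim. □

The next theorem repairs the failure in Proposition 1. It applies to every family that is $L^1$-continuous in a parameter ranging over an open or closed Euclidean set, with no identifiability or Kullback–Leibler condition. Using a fixed point to turn an average bound into a bound at every point goes back to Levin's neutral measure (see [18]), and has been applied to matching priors [19,20]. Here we apply the idea to a maximal inequality over all sample sizes.

**Theorem 2** (*Convergence on a $\sigma$-compact class*). *Let $\pi$ be any model, let $K\subset\mathcal D$ be a nonempty countable union of compact sets, and let $0<\delta<1$. There is a prior $\kappa$ on $K$ such that $(1-\delta)\pi+\delta\kappa$ converges at every distribution with density in $K$.*

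**Proof.** All sampling distributions in this proof have densities, so versions are immaterial and we identify $\pi$ with its image on $\mathcal D$. Write $K=\bigcup_{i\ge1}K_i$ with each $K_i$ nonempty and compact. Let $\kappa_0$ be a prior charging every point of a countable dense subset of $K$.

Let $\mathcal U$ be the set of sequences $u=(u_i)$ of probability measures on the $K_i$. In the product of the weak topologies it is compact, convex and metrizable. Put

$$\bar u=\sum_i2^{-i}u_i,\qquad \nu_u=(1-\delta)\pi+\tfrac\delta2\kappa_0+\tfrac\delta2\bar u,\qquad \hat\eta_n^u=\hat\eta_n^{\nu_u}.$$

Under $\mathrm E_p$, the sample and an independent test point $(X,Y)$ have density $p$, with class probability $\eta^p$. Define

$$r_N(u)=\inf_T\int \mathrm E_p\big(T(Z_1,\dots,Z_N,X)-\eta^p(X)\big)^2\,d\nu_u(p),$$

where $T$ ranges over measurable $[0,1]$-valued functions. For fixed $T$ the integrand equals

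$$\mathrm E_p(T-Y)^2-\int\frac{p(x,0)p(x,1)}{p(x,0)+p(x,1)}\,d\lambda,$$

which is bounded and continuous in $p$. Hence $r_N$ is upper semicontinuous. It decreases to zero at each $u$, by Lemma 1 and dominated convergence. By Dini's theorem the convergence is uniform, so we may choose $N_j$ with $\sup_ur_{N_j}(u)\le2^{-j}$. Set

$$L(p,u)=\sum_{j\ge1}\mathrm E_p\sup_{n\ge N_j}\big(\hat\eta_n^u(X)-\eta^p(X)\big)^2 .$$

When $p\sim\nu_u$, the variable $\hat\eta_n^u(X)$ is the conditional mean of $\eta^p(X)$ given $X,Z_1,\dots,Z_n$. It is thus a martingale, and it attains $r_n(u)$. Doob's inequality bounds the $L^2$ norm of $\sup_{n\ge N}|\hat\eta_n^u(X)-\hat\eta_N^u(X)|$ by $2\sqrt{r_N(u)}$. The triangle inequality then gives $\int L(p,u)\,d\nu_u\le9$, and so

$$\int L(p,u)\,d\bar u(p)\le18/\delta. \tag{3}$$

We next show that $L(p,\cdot)$ is lower semicontinuous for $p\in K$. Let $m_n^u=\int q^{\otimes n}\,d\nu_u(q)$. On each $K_i$, a partition of unity approximates the continuous $L^1$-valued map $q\mapsto q^{\otimes n}$ uniformly by finite combinations of fixed vectors with continuous coefficients. Hence $u\mapsto m_n^u$ is $L^1$-continuous. The set $\{m_n^u=0\}$ is null under $q^{\otimes n}$ for every atom $q$ of $\kappa_0$, and by approximation it is null under $p^{\otimes n}$.

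Consequently, every sequence tending to $u$ has a subsequence along which all the ratios (1) converge to $\hat\eta_n^u(X)$ almost surely under $p$. Fatou's lemma gives lower semicontinuity.

Now let

$$F(u,v)=\min\Big\{\int L(p,u)\,d\bar v(p),\ 1+18/\delta\Big\}.$$

This function is concave in $v$ and, again by Fatou's lemma, lower semicontinuous in $u$. By (3) and Theorem 1, some $u$ has $F(u,v)\le18/\delta$ for all $v$. Taking $v_i$ to be the point mass at $p\in K_i$ gives $L(p,u)<\infty$, which implies that $\nu_u$ converges at $p$. Take $\kappa=(\kappa_0+\bar u)/2$. □

## 3. Convergence under false modeling assumptions

A false model may describe the features so well that it outweighs a fixed nonparametric alternative, even though it predicts the labels badly. We therefore build the alternative from the model itself.

Call $A\times\{y\}$ a *labeled cell* if $A$ belongs to some $\mathcal A_m$. Enumerate as $(B_j,t_j)$, $j\ge1$, all pairs consisting of a labeled cell and a rational number in $[-1/2,1/2]$. Given a model $\nu$, define the densities

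$$p_{\theta,0}\equiv\tfrac12,\qquad p_{\theta,j}(z)=p_\theta(z)\big[1+t_j(\mathbf I_{z\in B_j}-P_\theta(B_j))\big]. \tag{4}$$

The factor in brackets is the usual bet on the frequency of $B_j$. Let $f_{\theta,j}$ be the feature marginal of $p_{\theta,j}$.

The *companion model* $\nu^\sharp$ draws $\theta\sim\nu$ and, independently, $j\ge0$ with probability $2^{-j-1}$. It uses $f_{\theta,j}$ as the feature density, and draws the class probability independently from the prior of Lemma 1. Thus

$$M_n^{\nu^\sharp}(x)=h_nG_n(x),\qquad G_n(x)=\sum_{j\ge0}2^{-j-1}\int f_{\theta,j}(x)\prod_{i\le n}f_{\theta,j}(X_i)\,d\nu\ \ge\ \tfrac12, \tag{5}$$

and $\hat\eta_n^{\nu^\sharp}=\tilde\eta_n$ wherever $G_n$ is finite.

The posterior of a model $\Pi$ is *defined under* $P$ if $0<\int\prod_{i\le n}p_\theta(Z_i)\,d\Pi<\infty$ almost surely for every $n$. We call $P$ *separated* from $\nu$ if, for some finite collection of labeled cells $B$ and some $a>0$, we have $\max_B|P_\theta(B)-P(B)|\ge3a$ for $\nu$-almost every $\theta$.

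**Theorem 3** (*Convergence away from the class*). *Let $\nu$ be any model and $0<\delta<1$. Then $(1-\delta)\nu+\delta\nu^\sharp$ converges at every $P$ that is separated from $\nu$ and under which its posterior is defined.*

**Proof.** Let $X\sim\mu$ be independent of the sample. Since the posterior is defined at size $n+1$ and $h_{n+1}>0$, we have $G_n(X)<\infty$ almost surely. By (2) and Lemma 1, it suffices to prove that $M_n^\nu(X)/M_n^{\nu^\sharp}(X)\to0$ almost surely.

We may take $a$ rational and at most $1/2$. Almost surely, for all large $n$, the sample frequencies of the separating cells are within $a$ of their probabilities under $P$. For almost every $\theta$, one of these frequencies then differs from $P_\theta(B)$ by at least $2a$. Choose $j$ with $B_j=B$ and $t_j=\pm a$, according to the sign of the difference. As $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,

$$\prod_{i\le n}p_{\theta,j}(Z_i)\ge e^{na^2}\prod_{i\le n}p_\theta(Z_i).$$

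Only finitely many indices $j$ are used, and $f_{\theta,j}\ge f_\theta/2$ for each of them. Hence, for a constant $C$ and all large $n$,

$$M_n^\nu(X)\le Ce^{-na^2}T_n,\qquad T_n=\sum_{j\ge0}2^{-j-1}\int f_{\theta,j}(X)\prod_{i\le n}p_{\theta,j}(Z_i)\,d\nu. \tag{6}$$

Summing $T_n$ over all label sequences gives $G_n(X)$. Conditionally on the features, $T_n/(\ell_nG_n(X))$ therefore has expectation at most one. By Markov's inequality and the Borel–Cantelli lemma, it is eventually at most $n^2$. With (5), (6) and Lemma 1,

$$M_n^\nu(X)/M_n^{\nu^\sharp}(X)\le Cn^2e^{-na^2}\ell_n/h_n\to0.\qquad\square$$

Call a model *locally bounded* if there are sets $\Theta_k$ with $\pi(\Theta_k)\to1$ and finite measurable functions $F_k$ such that $f_\theta(x)\le F_k(x)$ for all $x$ and all $\theta\in\Theta_k$. The $F_k$ need not be integrable. By tightness, the condition holds whenever $\pi$ is a Borel prior on a Polish space and $f_\theta(x)$ is continuous in $\theta$ for each $x$. In particular, it holds for the discrete and Gaussian models with proper priors.

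For a compact class, Theorems 2 and 3 cover complementary sets of distributions. This gives the main result.

**Theorem 4** (*Universal convergence to the Bayes classifier*). *Let $\pi$ be any model and $0<\delta<1$. There are a set $\Theta_0$ with $\pi(\Theta_0)\ge1-\delta$ and a model $\rho$ such that*

$$\Pi=(1-\delta)\,\pi(\cdot\mid\Theta_0)+\delta\rho$$

*converges at every $P$ under which its posterior is defined. These include all distributions with a density. If $\pi$ is locally bounded, then $\Pi$ can be chosen to converge at every distribution on $\mathcal X\times\{0,1\}$.*

**Proof.** The image of $\pi$ on $\mathcal D$ is tight. Choose a compact $K$ such that $\Theta_0=\{\theta:p_\theta\in K\}$ has mass at least $1-\delta$, and put $\pi_0=\pi(\cdot\mid\Theta_0)$. By Theorem 2, there is a prior $\kappa$ on $K$ such that $\nu=(1-\delta/2)\pi_0+(\delta/2)\kappa$ converges at every member of $K$. Set

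$$\Pi=(1-\delta/2)\nu+(\delta/2)\nu^\sharp .$$

This has the stated form because $(1-\delta/2)^2\ge1-\delta$.

Suppose that its posterior is defined under $P$. If $P$ has a density in $K$, then both $\nu$ and $\nu^\sharp$ converge at $P$, and by (2) so does $\Pi$.

Otherwise, since labeled cells determine a distribution, the relatively open sets $\{q\in K:\int_Bq\ne P(B)\}$ cover $K$. Finitely many suffice. The maximum of the corresponding discrepancies is continuous and positive on $K$, hence bounded away from zero. Thus $P$ is separated from $\nu$, and Theorem 3 applies.

The marginal likelihood of $\Pi$ is everywhere positive because of the term $j=0$ in (4). It is integrable, and hence almost surely finite when $P$ has a density.

If $\pi$ is locally bounded, take $k$ with $\pi(\Theta_k)>1-\delta$. Choose $K$ inside the closed set $\{p:p\le F_k\text{ a.e.}\}$ so that $\Theta_0=\{\theta\in\Theta_k:p_\theta\in K\}$ has mass at least $1-\delta$, and use versions bounded by $F_k$ for $\kappa$. All densities of $\Pi$ are then at most $1+3F_k$, so its posterior is defined under every $P$. □

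Both $\pi$ and $\Pi$ dominate $(1-\delta)\pi_0$, so their total variation distance is at most $\delta$. It follows that, at every sample size, the $\pi$-averaged error of the new classifier exceeds that of the original optimal Bayesian classifier by at most $2\delta$. Small-sample optimality is thus preserved to any desired accuracy.

## 4. The Pólya tree model

The prior in Theorem 4 involves a fixed point, and need not make the two classes independent. We now consider a model with independent classes and a closed-form classifier, obtained by refining the bins of a discrete model indefinitely.

Pólya trees [21] have been used for classification before [22]. The consistency and rate theorems in [5,6,23] concern true densities with finite entropy or some smoothness. Here the true distribution need not have a density.

Let $\mathcal X=[0,1)^d$ with Lebesgue measure, and form $\mathcal A_m$ by halving the coordinates in cyclic order. A point is then described by a sequence of binary digits, and every sequence with arbitrarily long runs of zeros describes a point. The positive results below extend to $\mathbb R^d$ by a coordinatewise change of variables, with smoothness measured in the new coordinates.

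Fix $0<\alpha_0\le\alpha_1\le\cdots$. The *a priori* class probability is $\mathrm{Beta}(\alpha_0,\alpha_0)$. In each class, each cell of depth $m-1$ divides its mass according to a $\mathrm{Beta}(\alpha_m,\alpha_m)$ variable. All these variables are independent.

Write $\beta_m=2\alpha_{m+1}$ and $N_{y,m}=N_y(A_m(x))$. By conjugacy, the effective joint density at $(x,y)$ is

$$\frac{\alpha_0+N_{y,0}}{2\alpha_0+n}\prod_{m\ge0}\frac{2(\alpha_{m+1}+N_{y,m+1})}{\beta_m+N_{y,m}}. \tag{7}$$

The condition $\sum1/\alpha_m<\infty$ is Kraft's condition [24] for the prior to be carried by densities. Under it, the depth-$m$ densities at any fixed point form a martingale bounded in every $L^k$. Using their limit as the density, Bayes' formula gives (7) for every sample and every $x$, including ties. Without the condition, we use (7) only when $x$ is not a sample point, so that the product is finite.

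Regrouping the factors shows that the optimal Bayesian classifier assigns class 1 exactly when

$$D_n(x)=\sum_{m\ge0}d_m>0,\qquad d_m=g_m(N_{1,m})-g_m(N_{0,m}),\qquad g_m(u)=\log\frac{1+u/\alpha_m}{1+u/\beta_m}. \tag{8}$$

The function $g_m$ is increasing and concave, with

$$g_m'(u)=\frac{\beta_m-\alpha_m}{(\alpha_m+u)(\beta_m+u)}\le\frac1{\alpha_m},\qquad g_m(\infty)-g_m(u)\le\frac{\beta_m}{\alpha_m+u}. \tag{9}$$

Thus every cell containing $x$ casts a weighted vote for its majority label. Throughout, put

$$t_m=n\mu(A_m(x)),\qquad \tau=\tau_n(x)=\min\{m:t_m<\alpha_m\}.$$

### 4.1. Convergence of the error

Kraft's condition turns out to be exactly what consistency for all distributions requires.

**Theorem 5** (*Universal consistency*). *If $\sum1/\alpha_m<\infty$, the error of (8) converges almost surely to the Bayes error for every $P$. If $\sum1/\alpha_m=\infty$, there is a $P$ with atomless $\mu$ for which the expected error does not converge to the Bayes error.*

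**Proof.** Suppose first that the series converges. Fix $x$ such that all its cells have positive mass and $\eta_m(x)\to\eta(x)\ne1/2$. By symmetry, assume $\eta(x)>1/2$. Then $\tau$ is finite and tends to infinity with $n$. Choose $a>0$ and $m_0$ with $\eta_m(x)\ge1/2+2a$ for $m\ge m_0$. For these $m$, define

$$W_m=\sup_{n\ge0}(3at_m-N_{1,m}+N_{0,m}),\qquad W_m'=\sup_{n\ge0}(N_{0,m}+N_{1,m}-2t_m).$$

Since $e^v\le1+v+v^2$ for $|v|\le1$, both $\exp\{a(3at_m-N_{1,m}+N_{0,m})\}$ and $\exp\{N_{0,m}+N_{1,m}-2t_m\}$ are supermartingales in $n$. Ville's inequality gives

$$\Pr(W_m>w)\le e^{-aw},\qquad \Pr(W_m'>w)\le e^{-w}. \tag{10}$$

Hence $\sum(W_m+W_m')/\alpha_m<\infty$ almost surely. In particular, $W_m\le a\alpha_m$ and $W_m'\le\alpha_m$ for all $m$ from some random $m_1\ge m_0$ on.

For $m_1\le m<\tau$ we have $N_{1,m}-N_{0,m}\ge2at_m$ and $N_{1,m}\le3t_m$. Therefore

$$d_m\ge2at_m\,g_m'(3t_m)\ge\frac a{16}\,q_m,\qquad q_m=\min\{1,\beta_m/t_m\}.$$

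For every $m\ge m_0$, (9) gives $d_m\ge-W_m/\alpha_m$. For each of the finitely many $m<m_1$, the count $N_{1,m}$ grows linearly, so $d_m\ge-O(1/n)$ and $q_m=O(1/n)$. With $\sigma_n(x)=\sum_{m<\tau}q_m$, we obtain almost surely

$$D_n(x)\ge\frac a{16}\sigma_n(x)-\sum_{m\ge\tau}\frac{W_m}{\alpha_m}-O(1/n)=\frac a{16}\sigma_n(x)-o(1). \tag{11}$$

It remains to show that $\sigma_n$ is rarely small. Let $n\ge\alpha_0$, so that $\tau\ge1$, and draw $x$ from $\mu$. A cell has two children, so on $\{\tau>m\}$ the conditional probability of $\tau=m+1$ given $A_m(x)$ is at most $q_m$. Since $q_0,\dots,q_m$ are determined by $A_m(x)$, for $v>0$,

$$\mu\{\sigma_n\le v\}\le\int\sum_{m\ge0}q_m\,\mathbf I_{q_0+\dots+q_m\le v}\,d\mu\le v. \tag{12}$$

Let $E_n$ be the set where $\eta\ne1/2$ and (8) differs from the Bayes classifier. By (11) and Fubini's theorem, almost surely $\sigma_n\mathbf I_{E_n}\to0$ $\mu$-almost everywhere. By (12), $\limsup\mu(E_n)\le v$ for every $v>0$. This proves the first claim.

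Now suppose that the series diverges. Then $\sum g_m(1)\ge\sum g_m'(1)=\infty$. Choose positions $1\le j_1<j_2<\cdots$ with $j_{k+1}-j_k>k$ and

$$\sum_{j_k\le m<j_{k+1}}g_m(1)>\sum_{m<j_k}2^k/\alpha_m .$$

Under $\mu$, let the digits at these positions be independent and fair, and let all others be zero. Let $\eta\equiv2/3$.

At $n=2^k$, with probability tending to $1/(3e)$, the cell $A_{j_k}(x)$ contains exactly one sample point and its label is 0. On this event, $d_m=-g_m(1)$ for $j_k\le m<j_{k+1}$, later terms are nonpositive, and earlier terms are at most $2^k/\alpha_m$. Thus $D_n(x)<0$. The expected excess error therefore has upper limit at least $1/(9e)$. □

### 4.2. Pointwise convergence

Pointwise convergence requires faster growth of the parameters, and the critical exponent is $3/2$.

**Theorem 6** (*The threshold for pointwise convergence*).

(a) *Suppose that $\alpha_m\ge cm^\gamma$ for some $c>0$ and $\gamma>3/2$. For every $P$, almost surely, (8) eventually agrees with the Bayes classifier at $\mu$-almost every $x$ with $\eta(x)\ne1/2$.*

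(b) *Suppose that $\alpha_m=(m+1)^\gamma$ with $1<\gamma\le3/2$. There is a $P$ with $\eta\equiv2/3$ such that, almost surely, (8) assigns class 0 infinitely often at $\mu$-almost every $x$.*

For $0\le\gamma\le1$, pointwise convergence already fails by Theorem 5.

**Proof.** (a) We keep the notation of the preceding proof. Choose $b$ with $1/2<b<\gamma-1$. The set where $\mu(A_m(x))<m^{-2b}\mu(A_{m-1}(x))$ has measure at most $2m^{-2b}$. By the Borel–Cantelli lemma, for almost every $x$ we have $t_\tau/t_{\tau-1}\ge\tau^{-2b}$ for all large $n$. By (10), $W_m=O(\log m)$ almost surely.

At depth $\tau$, both counts are eventually at most $3\alpha_\tau$, and $g_\tau'(3\alpha_\tau)\ge1/(20\alpha_\tau)$. Hence

$$d_\tau\ge\frac{3at_\tau}{20\alpha_\tau}-\frac{2W_\tau}{\alpha_\tau}.$$

Use this bound for the term $m=\tau$ in (11), and note that $n\ge\alpha_{\tau-1}$. We obtain

$$D_n(x)\ge\frac a{16}\Big(\min\Big\{1,\frac{\alpha_\tau}{t_{\tau-1}}\Big\}+\frac{t_\tau}{\alpha_\tau}\Big)-O(\tau^{1-\gamma}\log\tau).$$

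By the arithmetic–geometric mean inequality, the expression in parentheses is at least $\sqrt{t_\tau/t_{\tau-1}}\ge\tau^{-b}$. Since $b<\gamma-1$, $D_n(x)$ is eventually positive.

(b) Fix $0<c_0<1/(96\cdot1160)$. Put $r_m=c_0/\sqrt m$ and $L_m=\lceil\log_2(1+\alpha_mr_m)\rceil\le2m$.

Generate the digits of $X$ in rounds. A round begins with a fair digit. The next digit, at position $m$ say, equals 1 with probability $r_m^2$, and we call this outcome a success. After a failure the round ends. After a success it continues with $L_m$ fair digits, then $m$ zeros, then $m$ fair digits. The harmonic series diverges, so there are almost surely infinitely many successes. This defines $\mu$, and we set $\eta\equiv2/3$.

Fix such an $x$ and a success at a large position $m$. Write $r=r_m$ and $L=L_m$, and take $n=\lceil1/\mu(A_{m+L}(x))\rceil$. Then $1\le t_{m+L}\le2$, and $t_{m+L}\to1$ along the successes. Since $\alpha_mr\ge1$ for large $m$,

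$$\alpha_mr\le t_m\le8\alpha_mr,\qquad t_{m-1}=t_m/r^2\ge\alpha_m/r .$$

We claim that $\sum_{l<m}t_{m-1}/t_l\le7$. If the previous success was at $m'$, the depths up to the end of its run of zeros contribute at most $(4m'+1)2^{-m'}\le3$. At the remaining depths, at least one of every two consecutive digits is fair, so they contribute at most 4.

A binomial variable $N$ satisfies $\mathrm E(1+N)^{-1}\le1/\mathrm EN$. By (9), $\mathrm Ed_l^+\le6\alpha_m/t_l$ for $l<m$, and $\mathrm Ed_l^+\le t_l/\alpha_m$ for $l\ge m$. Therefore

$$\mathrm E\sum_{l<m+L}d_l^+\le42r+16r=58r .$$

With probability at least $1/10$, the cell $A_{m+L}(x)$ contains exactly one sample point and its label is 0. This point shares the next $m$ zeros with $x$. Since $g_l(1)\ge1/(8\alpha_l)$, and $\alpha_l\le12m^{3/2}$ for $l\le4m$, on this event

$$\sum_{l\ge m+L}d_l\le-\frac1{96\sqrt m}.$$

By Markov's inequality, the earlier terms total more than $1160r$ with probability at most $1/20$. The choice of $c_0$ thus gives $\Pr(D_n(x)<0)\ge1/20$ for infinitely many $n$.

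The event that $D_n(x)<0$ infinitely often therefore has positive probability. It is invariant under finite permutations of the sample, so it has probability one by the Hewitt–Savage law. Fubini's theorem completes the proof. □

### 4.3. Rate of convergence

Although the classifier estimates two densities separately, the following bound needs only smoothness of $\eta$. The geometric choice of parameters is similar to Castillo's for smooth densities [23]. The exponent is minimax optimal for Hölder class probabilities [25].

**Theorem 7** (*A bound for all feature distributions*). *Let $0<s\le1$ and $\alpha_m=2^{2sm/d}$. If $|\eta(x)-\eta(x')|\le\Lambda\|x-x'\|^s$ for all $x,x'$, then for every $\mu$ and every $n\ge1$ the expected error of (8) exceeds the Bayes error by at most $Cn^{-s/(2s+d)}$, where $C$ depends only on $s$, $d$ and $\Lambda$.*

**Proof.** All constants below depend only on $s,d,\Lambda$. We have $|\eta_m-\eta|\le b_m:=C_0\alpha_m^{-1/2}$ and $g_m'(u)\asymp\alpha_m/(\alpha_m+u)^2$. Let $m_1$ be the first depth with $b_m\le1/4$. The set $\{\tau\le m_1\}$ has measure at most $2^{m_1}\alpha_{m_1}/n$ and may be ignored. Fix $x$ outside it, and assume by symmetry that $\Delta=\eta(x)-1/2>0$.

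For $m\ge m_1$, put

$$w_m=\frac{\alpha_mt_m}{(\alpha_m+t_m)^2},\qquad u_1=t_m(\tfrac12+\Delta-b_m),\qquad u_0=t_m(\tfrac12+b_m).$$

Then $u_1\le\mathrm EN_{1,m}$ and $u_0\ge\mathrm EN_{0,m}$. Both numbers lie in $[t_m/4,t_m]$, so

$$g_m(u_1)-g_m(u_0)\ge(c\Delta-Cb_m)w_m .$$

Concavity gives $\mathrm E(g_m(N_{0,m})-g_m(u_0))^+\le Cw_m/\sqrt{t_m}$. In the other direction, $\log(1+v)\le v$ and $\alpha_m\ge1$ give, for $N\le u$,

$$g_m(u)-g_m(N)\le g_m'(u)(u-N)\Big(1+\frac u{1+N}\Big).$$

The Cauchy–Schwarz inequality and the binomial bound $\mathrm E(1+N)^{-2}\le2/(\mathrm EN)^2$ then give $\mathrm E(g_m(u_1)-g_m(N_{1,m}))^+\le Cw_m/\sqrt{t_m}$. Thus $d_m\ge c\Delta w_m-R_m$, where $R_m\ge0$ and

$$\mathrm ER_m\le Cw_m(\alpha_m^{-1/2}+t_m^{-1/2}).$$

By (9), the depths below $m_1$ contribute at least $-C/(1+N_{1,m_1})$. The expected size of this term is $O(w_{m_1})$, so it can be absorbed into $R_{m_1}$.

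Since $t_m$ is nonincreasing and $\alpha_m$ is geometric,

$$\sum_{m_1\le m<\tau}\mathrm ER_m\le \frac{C\sqrt{\alpha_\tau}}{t_{\tau-1}},\qquad \sum_{m\ge\tau}\mathrm ER_m\le\frac{C\sqrt{t_\tau}}{\alpha_\tau},\qquad \sum_{m\ge m_1}w_m\ge c\Big(\frac{\alpha_\tau}{t_{\tau-1}}+\frac{t_\tau}{\alpha_\tau}\Big).$$

Markov's inequality now yields

$$\Delta\Pr(D_n(x)\le0)\le C\alpha_\tau^{-1/2}+C\min\Big\{t_\tau^{-1/2},\ \frac{t_{\tau-1}\sqrt{t_\tau}}{\alpha_\tau^2}\Big\}. \tag{13}$$

The expected excess error is twice the $\mu$-integral of the left side, together with its counterpart where $\eta<1/2$.

The set $\{\tau=m\}$ is a union of at most $2^m$ cells, each of mass $t_m/n$ with $t_m<\alpha_m$. Using the first term of the minimum, the integral of (13) over this set is at most $C2^m\sqrt{\alpha_m}/n$. The second term of the minimum integrates over a cell with parent $A'$ to at most $\mu(A')\alpha_m^{-1/2}$. Hence the integral of (13) over $\{\tau=m\}$ is also at most $C\alpha_m^{-1/2}$.

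Let $k\ge0$ be the least integer with $2^k\alpha_k\ge n$. Summing the first bound over $m\le k$ and the second over $m>k$ gives $C\alpha_k^{-1/2}\le Cn^{-s/(2s+d)}$. □

## 5. Conclusion

In a locally bounded model, an arbitrarily small reallocation of prior mass to a larger class makes the optimal Bayesian classifier converge pointwise under every feature-label distribution, with little loss at any sample size. In the symmetric Pólya tree model no modification is needed. For polynomially growing parameters, the critical exponents are $1$ for the error and $3/2$ for the decisions.

We have not determined whether Theorem 4 always holds with $\Theta_0=\Theta$, or whether the prior of Theorem 2 can be constructed explicitly. Our results concern the classifier and its true error, and make no claim about the Bayesian error estimate under a false model.

## References

[1] L.A. Dalton, E.R. Dougherty, Optimal classifiers with minimum expected error within a Bayesian framework — Part I: Discrete and Gaussian models, Pattern Recognition 46 (2013) 1301–1314.

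[2] L.A. Dalton, E.R. Dougherty, Optimal classifiers with minimum expected error within a Bayesian framework — Part II: Properties and performance analysis, Pattern Recognition 46 (2013) 1288–1300.

[3] J.L. Doob, Application of the theory of martingales, in: Le Calcul des Probabilités et ses Applications, CNRS, 1949, pp. 23–27.

[4] L. Schwartz, On Bayes procedures, Z. Wahrscheinlichkeitstheorie verw. Gebiete 4 (1965) 10–26.

[5] A. Barron, M.J. Schervish, L. Wasserman, The consistency of posterior distributions in nonparametric problems, Annals of Statistics 27 (1999) 536–561.

[6] S. Walker, New approaches to Bayesian consistency, Annals of Statistics 32 (2004) 2028–2043.

[7] B.J.K. Kleijn, On the frequentist validity of Bayesian limits, arXiv:1611.08444.

[8] D. Ryabko, Universality of Bayesian mixture predictors, arXiv:1610.08249.

[9] P. Grünwald, J. Langford, Suboptimal behavior of Bayes and MDL in classification under misspecification, Machine Learning 66 (2007) 119–149.

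[10] X. Zhu, M.I. Ohannessian, N. Srebro, Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification, arXiv:2603.22644.

[11] J.O. Berger, A. Guglielmi, Bayesian and conditional frequentist testing of a parametric model versus nonparametric alternatives, Journal of the American Statistical Association 96 (2001) 174–184.

[12] D. Freedman, P. Diaconis, On inconsistent Bayes estimates in the discrete case, Annals of Statistics 11 (1983) 1109–1118.

[13] A.R. Linero, A simple example of Bayesian nonparametric inconsistency, arXiv:2607.28958.

[14] P. Diaconis, D.A. Freedman, Nonparametric binary regression: A Bayesian approach, Annals of Statistics 21 (1993) 2108–2137.

[15] M. Coram, S.P. Lalley, Consistency of Bayes estimators of a binary regression function, Annals of Statistics 34 (2006) 1233–1269.

[16] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.

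[17] K. Fan, A minimax inequality and applications, in: Inequalities III, Academic Press, 1972, pp. 103–113.

[18] P. Gács, Uniform test of algorithmic randomness over a general space, Theoretical Computer Science 341 (2005) 91–137.

[19] U.K. Müller, A. Norets, Coverage inducing priors in nonstandard inference problems, Journal of the American Statistical Association 111 (2016) 1233–1241.

[20] H. Duanmu, D.M. Roy, A. Smith, Existence of matching priors on compact spaces, arXiv:2011.03655.

[21] M. Lavine, Some aspects of Polya tree distributions for statistical modelling, Annals of Statistics 20 (1992) 1222–1235.

[22] W. Cipolli, T. Hanson, Supervised learning via smoothed Polya trees, Advances in Data Analysis and Classification 13 (2019) 877–904.

[23] I. Castillo, Pólya tree posterior distributions on densities, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 53 (2017) 2074–2102.

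[24] C.H. Kraft, A class of distribution function processes which have derivatives, Journal of Applied Probability 1 (1964) 385–388.

[25] Y. Yang, Minimax nonparametric classification — Part I: Rates of convergence, IEEE Transactions on Information Theory 45 (1999) 2271–2284.
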